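\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Square-Root Law for Robust Principal Component Analysis with Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much adversarial corruption can be removed from an $n\times n$ matrix of rank $r$ with the help of features. The features contain the true column space, are otherwise random, and exclude only $m$ dimensions. We give a polynomial-time non-convex algorithm that, for $m$ at least polylogarithmic, corrects a fraction $\min(1,\sqrt{m/r})$ of the entries in every row and column, up to logarithmic factors. It applies to every non-spiky matrix with well-spread singular subspaces, at ranks up to a constant multiple of $n$. It converges linearly to the exact solution and is stable under dense noise. We give evidence that this rate is optimal: a stable algorithm that exceeded it by a polylogarithmic factor would solve a planted sparse vector problem, on which we prove that low-degree polynomials fail. We also prove that the standard convex program with features breaks down at a fraction of order $1/\sqrt r+m/n$, which is polynomially smaller in general.
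\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) \cite{candes11,chandra11} splits a data matrix into a low-rank part and a sparse part. In many applications one also has features, that is, a subspace known to contain the columns of the low-rank part. Examples include:
\begin{itemize}
\item[--] user and item attributes in recommendation \cite{chiang15};
\item[--] instance descriptors in multi-label learning \cite{xu13};
\item[--] appearance bases trained on clean face images \cite{sagonas14}.
\end{itemize}
Xue, Deng, Panagakis and Zafeiriou \cite{xue17} asked whether RPCA algorithms extract all that features have to offer. Their experiments suggest that features greatly increase the tolerable corruption, and that a non-convex method profits from them more than a convex one. Their theory shows neither effect. With $d$ features it allows a corrupted fraction $O(r^{-3/2})$ per row and column, and the competing analysis \cite{niranjan17} allows $O(1/d)$. Neither improves on the fraction $O(1/r)$ available without features \cite{hsu11,netrapalli14}.

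In this work, we address the question in the feature model of their synthetic experiments, where the true subspace is padded with random directions. The governing quantity turns out to be the number of \emph{excluded} dimensions, $m=n-d$. Up to logarithmic factors, the tolerable fraction is
\[
\alpha\approx\min\big(1,\sqrt{m/r}\,\big).
\]
Features are therefore useful long before they reduce the dimension appreciably. For instance, take a random matrix of rank proportional to $n$, and let $m=\sqrt n$. The guarantees above allow $O(1)$ errors per column, the features alone cannot correct more than $\sqrt n$, and the convex program with features fails at $O(\sqrt n)$. Our algorithm corrects $\Omega(n^{3/4}/\log n)$. For $r=n^{2/3}$ and $m=r\log^2n$ it corrects a constant fraction, while the convex program fails at a fraction $O(n^{-1/3}\log^2 n)$.

Existing methods project the data onto the features, which changes almost nothing when $m\ll n$. We use the excluded directions as measurements of the corruption. The resulting estimate is unbiased, but its error is far larger than the corruption itself. We show that, after spectral filtering, this error is spread thinly enough over the entries for hard-thresholding to remove it. Our contributions are the following:
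\begin{itemize}
\item A non-convex algorithm attains the above rate against corruptions of arbitrary support and values, with linear convergence and stability to noise (Theorem \ref{thm:main}).
\item The rate is optimal for stable polynomial-time algorithms, up to logarithmic factors, provided that a planted sparse vector problem is hard. We prove the reduction and a low-degree lower bound for that problem (Theorem \ref{thm:hard}).
\item The convex program with features fails at a polynomially smaller rate, for every value of its tuning parameter (Theorem \ref{thm:convex}).
\end{itemize}

\section{Notations}
For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_1$, $\|A\|_\infty$ for the entrywise norms. Its $i$-th singular value is $\sigma_i(A)$, its column space is $\col(A)$, and $A_\cI$ consists of the rows indexed by $\cI$. The operator $\Pi_\Omega$ zeroes the entries outside $\Omega$. For vectors, $\|\cdot\|$ is the Euclidean norm and $e_i$ is a coordinate vector. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. The letters $c,C$, with or without subscripts, denote positive absolute constants.

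A matrix, or a set of positions, is \emph{$s$-sparse} if it has at most $s$ non-zero entries in every row and every column. Given a corruption fraction $\alpha\ge1/n$, we put $s=\lfloor\alpha n\rfloor$ and
\[
\spn{A}=\max\{\|\Pi_\Omega A\|_F:\ \Omega\text{ is $2s$-sparse}\}.
\]
This is a norm, and it is at most $\|A\|_F$.

\section{Related Work}
Principal component pursuit (PCP) \cite{candes11,chandra11} decomposes $M$ by solving
\[
\min_{L,S}\ \|L\|_*+\gamma\|S\|_1\quad\text{subject to}\quad L+S=M.
\]
For incoherent matrices and arbitrary supports, it succeeds when $\alpha=O(1/r)$ \cite{hsu11,chen13}. AltProj \cite{netrapalli14} attains the same rate by alternating spectral and entrywise thresholding. Gradient descent on the factors \cite{yi16} is faster and attains $O(r^{-3/2})$.

PCPF \cite{chiang16} incorporates features $X,Y$ through the program
\begin{equation}\label{eq:pcpf}
\min_{W,S}\ \|W\|_*+\gamma\|S\|_1\quad\text{subject to}\quad XWY^T+S=M,
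\end{equation}
and was analysed for random supports. IRPCA-IHT \cite{niranjan17} and the algorithm of \cite{xue17} add features to AltProj and to gradient descent respectively. In these works, and in recent work on inductive matrix completion \cite{yang26}, features help by reducing the dimension from $n$ to $d$.

One may instead ignore the rank and decode each column as a codeword with $m$ parity checks. For random checks, $\ell_1$ decoding corrects of order $m/\log(en/m)$ errors \cite{candes05}, and no decoder of single columns corrects more than $m$.

RPCA is also tied to the problem of finding a planted sparse vector in a subspace. Mao and Wein \cite{mao21} determined the low-degree threshold of that problem, and \cite{dhpt24} gives nearly matching certificates. Our testing problem extends that of \cite{mao21}, and our Hermite expansion follows their approach.

Several other ingredients have precedents. Estimating interference from channels that annihilate the signal is the principle of the sidelobe canceller \cite{griffiths82}, and Gaussian sketches are standard in low-rank approximation \cite{halko11}. We use the thresholding argument of compressed sensing \cite{blumensath09}, Wedin's perturbation argument \cite{wedin72}, and fresh randomness in each iteration as in \cite{jain13}. Kelner et al.\ \cite{kelner23} use a spreadness condition in matrix completion, and they also set aside heavy rows and repair them by regression.

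\section{Problem Setup}
We observe
\[
M=L^*+S^*+N\in\R^{n\times n},
\]
where $S^*$ is $s$-sparse and $\|N\|_F\le\nu$. The noiseless problem has $N=0$. The matrix $L^*$ has rank $r$, compact SVD $U\Sigma V^T$, and $\sigma_r(L^*)\ge\sigma>0$. Write $P_\perp=I-UU^T$ and fix $\epsilon=1/150$. We assume:
\begin{itemize}
\item[(i)] \emph{non-spikiness:} $\|L^*\|_\infty\le\sigma\sqrt{\mu r}/n$;
\item[(ii)] \emph{spreadness:} $\|U_\cI\|_2\le\epsilon$ and $\|V_\cI\|_2\le\epsilon$ whenever $|\cI|\le\lceil\beta n\rceil$.
\end{itemize}
Condition (i) forces $\mu\ge1$. The parameters $r,\alpha,\beta,\mu,\sigma,\nu$ are known. Some condition like (ii) is needed to pass the rate $1/r$. Indeed, if $L^*$ consists of $r$ constant diagonal blocks, then it is perfectly incoherent, yet a fraction $1/r$ of corruption can rescale one block without changing either singular subspace.

The features $X\in\R^{n\times d}$ are \emph{generic} in the following sense. Conditionally on $(L^*,S^*,N)$, the space $\col(X)$ is uniformly distributed among the $d$-dimensional subspaces containing $\col(U)$, and $X$ is a uniformly random orthonormal basis of it. The features $Y$ are drawn independently in the same way from $V$. We set $m=n-d$. Thus $S^*$ and $N$ may depend on $L^*$ in any manner, but not on the random padding. Our algorithm uses only $X$, whereas our lower bounds allow both $X$ and $Y$.

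The main example is the model $L^*=JK^T$ used in the experiments of \cite{xue17}, where $J,K$ are independent $n\times r$ Gaussian matrices. By Lemma \ref{lem:gauss}, there are absolute constants $c_0,C_0,\beta_0$ such that, for $\log n\le r\le c_0n$, this matrix satisfies our assumptions with probability $1-o(1)$, with $\sigma=n/2$ and
\begin{equation}\label{eq:typical}
\mu=C_0\log n,\qquad\beta=\beta_0 .
\end{equation}

\section{Algorithm}
The algorithm maintains an $s$-sparse estimate $S$ and a bound $\delta$ on its error. After initialization, each iteration halves $\delta$.

\subsection{Hard-thresholding}
Let $\T(A)$ be an $s$-sparse matrix nearest to $A$ in Frobenius norm. It keeps the entries of $A$ on an $s$-sparse set that maximizes $\sum A_{ij}^2$. Finding this set is a maximum-weight bipartite $b$-matching problem, which is solvable in polynomial time \cite{schrijver03}.

\subsection{Initialization}
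We start from $S_0=\T(M)$ and $\delta_0=3\sigma\sqrt{\alpha\mu r}+3\nu$. We also turn the features into Gaussian \emph{checks}. Let $X_\perp\in\R^{n\times m}$ be a uniformly random orthonormal basis of $\col(X)^\perp$, let $\Gamma$ be an independent $m\times(n-r)$ Gaussian matrix, and put
\begin{equation}\label{eq:checks}
H=(\Gamma\Gamma^T)^{1/2}X_\perp^T.
\end{equation}
The frame $X_\perp$ is uniform in $\col(U)^\perp$. The polar factors of a Gaussian matrix are independent, and the orthonormal factor is uniform. Hence, conditionally on $(L^*,S^*,N)$, the rows of $H$ are independent $N(0,P_\perp)$ vectors. In particular, $HL^*=0$.

\subsection{Descent}
Write $B=M-S=L^*+D$, where $D=S^*-S+N$ is the current error. Let $F$ project onto the leading left singular vectors of $B$. The usual estimate of $L^*$ is $FB$. It retains every large low-rank component of $D$, such as a corrupted block. To cancel these components, we take $p$ unused rows $H_t$ of $H$ and form
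\begin{equation}\label{eq:step}
L=F\big(I-p^{-1}H_t^TH_t\big)B .
\end{equation}
The middle factor resembles a projection onto the features, but its correction is magnified by about $n/p$. It fixes $L^*$, and its expectation is $UU^T$.

The fluctuation of \eqref{eq:step} in row $i$ is proportional to $\|P_\perp Fe_i\|$, which the checks also let us estimate. We discard the $\lceil\beta n\rceil$ rows where this quantity is largest, clean the other rows by thresholding, and predict the discarded rows from the cleaned ones. Once $\delta<\sigma/2$, no more checks are needed. Algorithm \ref{alg} gives the details. There $C_1$ is the constant of Lemma \ref{lem:sketch}, and
\[
\theta=\frac\alpha\beta\log\frac e\alpha .
\]

\begin{algorithm}[ht]
\caption{Non-convex solver with checks}\label{alg}
\begin{algorithmic}[1]
\Require Observation $M$, features $X$, parameters $r,\alpha,\beta,\mu,\sigma,\nu$.
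\State Form $H$ by \eqref{eq:checks}; set $S=\T(M)$ and $\delta=\delta_0$.
\While{$\epsilon\delta\ge\nu$}
\State $B=M-S$ and $\tau=\max(\sigma/2,\ \epsilon\delta/\sqrt r)$
\State $F=$ projector onto the left singular vectors of $B$ with singular value $>\tau$
\If{$\delta<\sigma/2$}
\State $L=FB$
\Else
\State $H_t=$ the next $p=\lceil C_1(\theta\delta^2/\tau^2+\log n)\rceil$ unused rows of $H$
\State $L=F(I-p^{-1}H_t^TH_t)B$\label{line:step}
\State $\cI=$ indices of the $\lceil\beta n\rceil$ longest columns of $H_tF$, and $\cJ=\cI^c$
\State $A=M_\cJ-\T(M_\cJ-L_\cJ)$
\State find $R$ with $\|R\|_2\le1$ and $\|B_\cI-RA\|_F\le2\delta$\label{line:R}
\State replace $L_\cI$ by $RA$
\EndIf
\State $S=\T(M-L)$ and $\delta=\delta/2$
\EndWhile
\Ensure $\hat L=M-S$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We state the recovery guarantee and then account for the running time. The proofs of all theorems are in the appendix.

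\subsection{Convergence}
\begin{theorem}\label{thm:main}
Assume (i), (ii), generic features, $\alpha\le\beta/2$, and
\begin{equation}\label{eq:cond}
m\ \ge\ C\big(\theta\,r\log(1+\alpha\mu)+\log n\,\log(2\mu r)\big).
\end{equation}
With probability at least $1-n^{-10}$, all steps of Algorithm \ref{alg} can be carried out, and the sparse estimate $S_t$ after $t$ iterations satisfies
\begin{equation}\label{eq:inv}
\|S_t-S^*\|_F+\nu\le2^{-t}\delta_0 .
\end{equation}
Consequently, if $\nu>0$ the output satisfies $\|\hat L-L^*\|_F\le150\,\nu$. If $\nu=0$, then $M-S_t$ converges linearly to $L^*$.
\end{theorem}

Since $\log(1+\alpha\mu)\le\alpha\mu$, the first term of \eqref{eq:cond} is essentially quadratic in $\alpha$. This gives the square-root law.

\begin{corollary}\label{cor}
Under \eqref{eq:typical}, the conclusion of Theorem \ref{thm:main} holds whenever $m\ge C\log^2n$ and
\[
\alpha\le c\,\min\Big(1,\ \frac1{\log n}\sqrt{\frac mr}\Big).
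\]
\end{corollary}

The two factors of $\alpha$ have different origins. After thresholding, the corruption creates only $k=O(\alpha\mu r)$ spurious singular directions. Learning these directions would take about $k$ checks. We do not learn them, because we need \eqref{eq:step} to be accurate only on sparse sets, and about $\theta k$ checks suffice for that.

The theorem also covers ill-conditioned matrices. With $\sigma=\sigma_r(L^*)$ and condition number $\kappa$, condition (i) always holds with $\mu=\kappa^2n^2$. For constant $\beta$, a constant fraction of corruption is therefore corrected once $m$ is of order $(r+\log n)\log(\kappa n)$.

\subsection{Complexity}
We count real arithmetic operations and treat the SVD as a primitive. There are $O(\log(\delta_0/\nu))$ iterations, and in the noiseless case $\nu$ serves as the target accuracy. Each iteration uses one SVD, at most two $b$-matchings and at most one convex feasibility problem (line \ref{line:R}). By the proof of Theorem \ref{thm:main}, that problem has a solution with $\|R\|_2\le1/2$ and residual at most $3\delta/2$, and $\|A\|_2=O(\delta\sqrt{\mu r})$. Its feasible set thus contains a ball of radius $c/\sqrt{\mu r}$, so the ellipsoid method applies. The total time is polynomial in $n$, $\log\mu$ and $\log(\delta_0/\nu)$.

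\section{Phase transition}
We now show that the rate in Corollary \ref{cor} appears to be a computational threshold, and that PCPF does not reach it.

\subsection{Efficient algorithms}
There is no statistical obstruction for $\alpha\le\beta/2$, even without features. Suppose that $L'$ satisfies (ii), with left singular vectors $U'$, that $S'$ is $s$-sparse, and that $\|M-L'-S'\|_F\le\nu$. Then $\Delta=L'-L^*$ is within $2\nu$ of a $2s$-sparse matrix, and $(I-U'U'^T)\Delta(I-VV^T)=0$. By Lemma \ref{lem:spread},
\[
\|\Delta\|_F\le\|U'^T\Delta\|_F+\|\Delta V\|_F\le2\epsilon(\|\Delta\|_F+2\nu)+4\nu ,
\]
so $\|\Delta\|_F\le5\nu$. The difficulty lies in finding such a pair.

An \emph{$\ell$-stable solver} for $(n,r,m,\alpha)$ is an algorithm that receives $M,X,Y$ and the parameters and has the following property. For every $(L^*,S^*,N)$ as in Section 4, with $\mu,\beta$ given by \eqref{eq:typical}, it returns $\hat L$ with $\|\hat L-L^*\|_F\le\ell\nu$ with probability at least $2/3$. In the range of Corollary \ref{cor}, Algorithm \ref{alg} is a $150$-stable solver.

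We compare solvers with a testing problem that has parameters $\rho,\xi\in(0,1)$. Let $Q_1,Q_2$ project onto independent uniform $m$-dimensional subspaces of $\R^n$. Put $\Lambda_i=I-(1-\xi)Q_i$ and $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$, and let $Z$ be a $2n\times(r+1)$ Gaussian matrix. The tester sees $Q_1$, $Q_2$ and a matrix $G$ drawn from one of two models:
\begin{equation}\label{eq:test}
\text{null: }G=\Lambda Z,\qquad\qquad\text{planted: }G=\Lambda Z(I-uu^T)+vu^T .
\end{equation}
Here $u$ is a uniform unit vector in $\R^{r+1}$. The entries of $v\in\R^{2n}$ are independent, equal to $0$ with probability $1-\rho$ and drawn from $N(0,1/\rho)$ otherwise. For $m=0$ this is the planted sparse vector problem of \cite[Problem 1.6]{mao21}.

\begin{theorem}\label{thm:hard}
Let $n\to\infty$ with $m\ge1$, $r\le c_0n$, $\ell\ge\log^2n$ and
\begin{equation}\label{eq:hard}
\ell^6\,\frac nr\sqrt{\frac mr}\ \le\ \alpha\ \le\ \frac{\beta_0}2 .
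\end{equation}
Consider \eqref{eq:test} with $\rho=\ell\sqrt n/r$ and $\xi^2=\ell\sqrt{m/r}$.
\begin{itemize}
\item[(a)] One call to an $\ell$-stable solver for $(n,r,m,\alpha)$, together with polynomial additional work, gives a test that accepts with probability at least $2/3-o(1)$ in the planted model and $o(1)$ in the null model.
\item[(b)] With probability $1-o(1)$ over $Q_1,Q_2$, every polynomial $f$ in $G$ of degree at most $g\le\ell^{1/3}/3$ satisfies, conditionally on $Q_1,Q_2$,
\[
|\E_{\rm planted}f-\E_{\rm null}f|\le\frac{18g^3}{\ell}\sqrt{\mathrm{Var}_{\rm null}f}.
\]
The coefficients of $f$ may depend arbitrarily on $Q_1,Q_2$.
\item[(c)] For every integer $q\ge1$, one call to an $\ell$-stable solver for $(qn,r,m,\alpha)$, together with work polynomial in $qn$, gives an $\ell$-stable solver for $(n,r,m,\alpha)$.
\end{itemize}
\end{theorem}

Apply (a) in dimension $\lceil r/c_0\rceil$, and then (c). In any dimension that is a multiple of $\lceil r/c_0\rceil$ and polynomial in $r$, an efficient stable solver with $\alpha\ge C\ell^6\sqrt{m/r}$ gives an efficient test for \eqref{eq:test}. For $\ell=\log^7r$, part (b) shows that polynomials of degree $\log^2r$ have vanishing advantage. The low-degree heuristic \cite{kunisky19} then predicts that no efficient test exists. \emph{If so, Corollary \ref{cor} is optimal up to logarithmic factors.} If the testing problem is hard only for $\ell=r^{\Omega(1)}$, the corollary is optimal up to a factor $r^{o(1)}$.

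Theorem \ref{thm:hard} is unconditional, but the step from polynomials to all efficient algorithms is a conjecture. The heuristic behind it is known to fail on some other problems \cite{jia26}.

\subsection{Convex relaxation}
\begin{theorem}\label{thm:convex}
Let $L^*$ be any matrix of rank $r\le n/2$, let $N=0$, and let $S^*$ be an $s\times s$ block of ones with $s\ge3n/\sqrt r$. With probability at least $1-400m/s$ over generic features $X,Y$, the true decomposition is not a minimizer of \eqref{eq:pcpf} for any $\gamma\ge0$.
\end{theorem}

PCPF therefore tolerates at most a fraction $O(1/\sqrt r+m/n)$. For $m\le r$, Corollary \ref{cor} exceeds this by a factor of order $\min(\sqrt m,\ n/\sqrt{mr})/\log n$.

\section{Conclusion}
Generic features that exclude $m$ dimensions allow a fraction of about $\sqrt{m/r}$ of adversarial corruption to be removed in polynomial time. This is provably beyond PCPF, and there is low-degree evidence that no stable efficient algorithm does substantially better. Several questions remain. Our lower bound uses dense noise, so it does not cover algorithms that work only when $N=0$. It is tight for the class (i)--(ii), and its instances have uniformly random singular subspaces when $r$ is proportional to $n$. For uniformly random subspaces with $r\ll n$, a factor $n/r$ separates Corollary \ref{cor} from \eqref{eq:hard}. Finally, we have not treated corruption that depends on the features, optimized the constants or the running time, or run experiments.

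\appendix
\section{Proofs}
We use Chernoff's and Bernstein's inequalities and three standard Gaussian facts \cite{davidson01,vershynin18}:
\begin{itemize}
\item a $\chi^2_p$ variable lies in $[(1-\eta)p,(1+\eta)p]$ except with probability $2e^{-c\eta^2p}$, for $0<\eta\le1$;
\item a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$;
\item the singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ except with probability $2e^{-x^2/2}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}
We begin with five lemmas. Throughout, $2s\le\beta n$.

\begin{lemma}\label{lem:thr}
If $S$ is $s$-sparse, then $\|\T(S+A)-S\|_F\le2\spn{A}$.
\end{lemma}
\begin{proof}
The matrix $\Delta=\T(S+A)-S$ is $2s$-sparse, and $\|\Delta-A\|_F\le\|A\|_F$ by the definition of $\T$. Hence $\|\Delta\|_F^2\le2\langle\Delta,A\rangle\le2\|\Delta\|_F\spn A$.
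\end{proof}

\begin{lemma}\label{lem:spread}
Assume (ii). If $E$ is $2s$-sparse, then $\|U^TE\|_F$ and $\|EV\|_F$ are at most $\epsilon\|E\|_F$. If the rows of $A$ lie in $\col(V)$, then $\spn A\le\epsilon\|A\|_F$.
\end{lemma}
\begin{proof}
Apply (ii) to the support of each column of $E$, of each row of $E$, and of each row of a $2s$-sparse set $\Omega$, and sum the squares.
\end{proof}

\begin{lemma}\label{lem:spec}
Let $B=L^*+D$ and $\omega^2=\|U^TD\|_F^2+\|DV\|_F^2$. Let $F$ project onto the left singular vectors of $B$ with singular value greater than $\tau$. Then:
\begin{itemize}
\item[(a)] $\|P_\perp F\|_F\le\|D\|_F/\tau$;
\item[(b)] $\|(I-F)L^*\|_F\le\omega+\tau\sqrt r$;
\item[(c)] if $\tau=\sigma/2$, then $\|(I-F)L^*\|_F\le2\omega$;
\item[(d)] if $\tau=\sigma/2$ and $\|D\|_F<\sigma/2$, then $\|FB-L^*\|_F\le4\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $F\preceq BB^T/\tau^2$ and $P_\perp B=P_\perp D$.

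Let $F'$ be the corresponding right projector. Put $x=\|(I-F)U\|_F$ and $y=\|(I-F')V\|_F$. The matrix $B'=(I-F)B=B(I-F')$ has $\|B'\|_2\le\tau$, and
\[
(I-F)U\Sigma=B'(I-F')V-(I-F)DV .
\]
This identity and its analogue for $B^T$ give
\[
\sigma x\le\|(I-F)L^*\|_F\le\tau y+\|DV\|_F,\qquad\sigma y\le\tau x+\|U^TD\|_F .
\]
Since $y\le\sqrt r$, we obtain (b). The two inequalities also give $(\sigma-\tau)\sqrt{x^2+y^2}\le\omega$. For $\tau=\sigma/2$ this means $x,y\le2\omega/\sigma$, and (c) follows.

In case (d), Weyl's inequality shows that $F$ has rank $r$. Thus $\|FP_\perp\|_F^2=r-\|FU\|_F^2=x^2$, and $\|FD\|_F\le\|U^TD\|_F+x\|D\|_F\le2\omega$. Now use $FB-L^*=FD-(I-F)L^*$ and (c).
\end{proof}

The next lemma is the source of the square-root law.

\begin{lemma}\label{lem:sketch}
There is an absolute constant $C_1$ with the following property. Fix a matrix $D$ and an orthogonal projector $F$ with $\|P_\perp F\|_F^2\le k$, where $k>0$. Let $H$ have $p\ge C_1(\theta k+\log n)$ independent $N(0,P_\perp)$ rows. Let $\cJ$ index all but the $\lceil\beta n\rceil$ longest columns of $HF$, and let
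\[
\Xi=F(p^{-1}H^TH-P_\perp)D .
\]
Then $\spn{\Xi_\cJ}\le\epsilon\|D\|_F$ with probability at least $1-n^{-11}$.
\end{lemma}
\begin{proof}
Write $H=ZP_\perp$ with $Z$ Gaussian, and put $f_i=P_\perp Fe_i$, so that $\sum_i\|f_i\|^2\le k$. Except with probability $2ne^{-cp}$, every $\|HFe_i\|^2/p$ lies between $\|f_i\|^2/2$ and $2\|f_i\|^2$. On this event each $i\in\cJ$ has $\|HFe_i\|^2/p\le2k/(\beta n)$. So $\cJ$ is contained in the deterministic set
\[
\cJ_0=\{i:\|f_i\|^2\le h\},\qquad h=\frac{4k}{\beta n}.
\]
Let $\Phi=(FP_\perp)_{\cJ_0}$. Then $\|\Phi\|_2\le1$ and $\Xi_{\cJ_0}=\Phi(p^{-1}Z^TZ-I)P_\perp D$.

For a vector $y$, let $|y|_{2s}$ be the largest Euclidean norm of at most $2s$ of its entries. Any matrix satisfies $\spn A^2\le\sum_j|Ae_j|_{2s}^2$. It therefore suffices to prove
\begin{equation}\label{eq:column}
|\Phi(p^{-1}Z^TZ-I)w|_{2s}\le\epsilon
\end{equation}
for each unit vector $w$ obtained by normalizing a non-zero column of $P_\perp D$.

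Fix $w$ and let $z=Zw$. This vector is independent of $Z(I-ww^T)$. Hence $Z^Tz=\|z\|^2w+\|z\|\zeta$ with $\zeta\sim N(0,I-ww^T)$, and
\[
\Phi(p^{-1}Z^TZ-I)w=\Big(\frac{\|z\|^2}p-1\Big)\Phi w+\frac{\|z\|}p\,\Phi\zeta .
\]
The entries of $\Phi\zeta$ are centred Gaussians of variance at most $h$. For $a=2h\log(1/\alpha)$ we get
\[
\E|\Phi\zeta|_{2s}^2\le2sa+\sum_i\E\big((\Phi\zeta)_i^2-a\big)_+\le2\alpha na+4nh\,e^{-a/(2h)}=16\theta k .
\]
The map $\zeta\mapsto|\Phi\zeta|_{2s}$ is $1$-Lipschitz. So $|\Phi\zeta|_{2s}\le4\sqrt{\theta k}+6\sqrt{\log n}$ except with probability $n^{-18}$. Also $|\,\|z\|^2/p-1|\le\epsilon/2$ except with probability $2e^{-cp}$. The left side of \eqref{eq:column} is then at most
\[
\frac\epsilon2+\sqrt{\frac2p}\,\big(4\sqrt{\theta k}+6\sqrt{\log n}\big),
\]
which is at most $\epsilon$ when $C_1$ is large. A union bound over the columns completes the proof.
\end{proof}

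\begin{lemma}\label{lem:repair}
Let $|\cI|\le\lceil\beta n\rceil$ and $\cJ=\cI^c$. Suppose that $\|B_\cI-L^*_\cI\|_F\le\delta$ and $\|A-L^*_\cJ\|_F\le21\epsilon\delta$. Then some $R$ with $\|R\|_2\le1/2$ has $\|B_\cI-RA\|_F\le3\delta/2$. Moreover, every $R$ allowed in line \ref{line:R} satisfies $\spn{RA-L^*_\cI}\le25\epsilon\delta$.
\end{lemma}
\begin{proof}
By (ii), $U_\cJ^TU_\cJ\succeq(1-\epsilon^2)I$. The matrix $R^*=U_\cI(U_\cJ^TU_\cJ)^{-1}U_\cJ^T$ therefore has norm at most $\epsilon/\sqrt{1-\epsilon^2}$. It satisfies $R^*L^*_\cJ=L^*_\cI$, which proves the first claim.

For any allowed $R$ we have $\|RA-L^*_\cI\|_F\le3\delta$. Write
\[
RA-L^*_\cI=(RL^*_\cJ-L^*_\cI)+R(A-L^*_\cJ).
\]
The second term has Frobenius norm at most $21\epsilon\delta$, so the first has Frobenius norm at most $4\delta$. The rows of the first term lie in $\col(V)$. By Lemma \ref{lem:spread}, $\spn{RA-L^*_\cI}\le4\epsilon\delta+21\epsilon\delta$.
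\end{proof}

We now prove the theorem. Put $\delta_t=2^{-t}\delta_0$.

\paragraph{The checks suffice.} If the loop is entered, then $\nu\le\epsilon\delta_0$, which gives $\delta_0\le4\sigma\sqrt{\alpha\mu r}$. Checks are used only while $\delta_t\ge\sigma/2$, hence in $O(\log(2\mu r))$ iterations. The thresholds $\tau_t$ satisfy
\[
\sum_t\frac{\delta_t^2}{\tau_t^2}\le\sum_{t\ge0}\min\Big(\frac{64\alpha\mu r}{4^t},\ \frac r{\epsilon^2}\Big)=O\big(r\log(1+\alpha\mu)\big).
\]
By \eqref{eq:cond}, at most $m$ rows of $H$ are used. The block sizes are deterministic, so conditionally on $(L^*,S^*,N)$ the block $H_t$ is independent of $S_t$.

\paragraph{Base case.} We prove \eqref{eq:inv} by induction. Condition (i) gives $\spn{L^*}\le\sigma\sqrt{2\alpha\mu r}$. By Lemma \ref{lem:thr},
\[
\|S_0-S^*\|_F+\nu\le2\sigma\sqrt{2\alpha\mu r}+3\nu\le\delta_0 .
\]

\paragraph{Inductive step.} Assume \eqref{eq:inv} at time $t$, write $\delta=\delta_t$, and suppose that the loop continues, so that $\nu\le\epsilon\delta$. The error $D=S^*-S_t+N$ has $\|D\|_F\le\delta$. By Lemma \ref{lem:spread}, both $\|U^TD\|_F$ and $\|DV\|_F$ are at most $2\epsilon\delta$. Hence $\omega\le3\epsilon\delta$. We claim that the final matrix $L$ of this iteration satisfies
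\begin{equation}\label{eq:claim}
\spn{L-L^*}\le34\epsilon\delta .
\end{equation}

If $\delta<\sigma/2$, then $\tau=\sigma/2$, and Lemma \ref{lem:spec}(d) gives $\|L-L^*\|_F\le12\epsilon\delta$.

Otherwise, consider the matrix $L$ of line \ref{line:step}. Because $H_tL^*=0$,
\[
L-L^*=-(I-F)L^*+FUU^TD-F(p^{-1}H_t^TH_t-P_\perp)D .
\]
The first term has Frobenius norm at most $6\epsilon\delta$, by part (b) or (c) of Lemma \ref{lem:spec} according to the value of $\tau$. The second has Frobenius norm at most $2\epsilon\delta$. By Lemma \ref{lem:spec}(a), Lemma \ref{lem:sketch} applies to the third with $k=\delta^2/\tau^2$. Thus, except with probability $n^{-11}$,
\[
\spn{L_\cJ-L^*_\cJ}\le9\epsilon\delta .
\]
Now $M_\cJ-L_\cJ=S^*_\cJ+(L^*-L+N)_\cJ$. Lemma \ref{lem:thr} gives $\|\T(M_\cJ-L_\cJ)-S^*_\cJ\|_F\le20\epsilon\delta$, and so $\|A-L^*_\cJ\|_F\le21\epsilon\delta$. By Lemma \ref{lem:repair}, line \ref{line:R} is feasible and the new rows satisfy $\spn{L_\cI-L^*_\cI}\le25\epsilon\delta$. This proves \eqref{eq:claim}.

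A last application of Lemma \ref{lem:thr} yields
\[
\|S_{t+1}-S^*\|_F+\nu\le2(34\epsilon\delta+\nu)+\nu\le71\epsilon\delta\le\delta/2 .
\]
At most $m\le n$ iterations use checks, so the total failure probability is at most $n^{-10}$. Finally, \eqref{eq:inv} gives $\|M-S_t-L^*\|_F\le\delta_t$, and the loop stops when $\delta_t<150\nu$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
We first verify our assumptions for random matrices.

\begin{lemma}\label{lem:gauss}
There are absolute constants $c_0,\beta_0,C_0>0$ such that each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(a)] An orthonormal basis $U$ of a uniform subspace of dimension at most $2c_0n$ satisfies $\|U_\cI\|_2\le\epsilon$ for all $|\cI|\le\lceil\beta_0n\rceil$.
\item[(b)] Let $\log n\le r\le c_0n$, $0\le m\le r$ and $0.9\le\eta\le1$. Let $Q_1,Q_2$ be uniform projectors of rank $m$, and let $J,K$ be $n\times r$ Gaussian matrices, all independent. Then $\eta(I-Q_1)JK^T(I-Q_2)$ has $r$-th singular value at least $\sigma=n/2$, and satisfies (i) and (ii) with the parameters \eqref{eq:typical}.
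\end{itemize}
\end{lemma}
\begin{proof}
For (a), write the subspace as $\col(J)$ with $J$ Gaussian, so that $\|U_\cI\|_2\le\|J_\cI\|_2/\sigma_{\min}(J)$. Let $b=\lceil\beta_0n\rceil$. There are at most $(en/b)^b$ sets of size $b$. By a union bound, all of them satisfy
\[
\|J_\cI\|_2\le\sqrt b+\sqrt{2c_0n}+2\sqrt{b\log(en/b)} .
\]
For small $c_0$ and $\beta_0$ this is at most $\epsilon\sqrt n/2$, while $\sigma_{\min}(J)\ge0.9\sqrt n$.

For (b), the singular subspaces are uniform by rotation invariance, so (a) applies. The singular values of $(I-Q_1)J$ and $(I-Q_2)K$ are those of $(n-m)\times r$ Gaussian matrices. They exceed $0.9\sqrt n$, which gives the bound on the $r$-th singular value. Given $Q_1,Q_2$, each entry is an inner product of two independent standard Gaussian vectors in $\R^r$, multiplied by a number in $[0,1]$. By Bernstein's inequality, all entries are $O(\sqrt{r\log n})$.
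\end{proof}

Put $k=\lfloor\alpha/(4\rho^2)\rfloor$. Condition \eqref{eq:hard} gives $m\le r$, $r\ge n^{2/3}$ and $\alpha/\rho\ge\ell^5$. It follows that $\alpha/(8\rho^2)\le k\le n$, and that
\begin{equation}\label{eq:params}
\rho\le\ell^{-5},\quad\ \xi^2\le\ell^{-5},\quad\ \rho k\ge\frac{\ell^5}8,\quad\ \rho n\ge\sqrt n,\quad\ \frac{\ell^2\xi^2r}{k}\le\frac8\ell .
\end{equation}

\paragraph{Part (a): the test.} Split $G$ into its upper and lower halves $G_1,G_2$. For $i=2,\dots,k$, draw independent pairs $(a_i,b_i)\in\R^n\times\R^n$ with the same law as $v$. Let $X,Y$ be random orthonormal bases of the kernels of $Q_1,Q_2$. Run the solver, stopping it at its time bound, on
\[
M=G_1G_2^T+\sum_{i=2}^ka_ib_i^T,\qquad\sigma=n/2,\qquad\nu=12\,\xi n\sqrt r .
\]
Let $E=G_1G_2^T-\hat L$. For each $j$, let $\cI_j$ index the $\lceil\beta_0n\rceil$ entries of $Ee_j$ of largest magnitude. Accept if some unit vector in $\col(G_1)$ has norm at least $1/2$ on some $\cI_j$. This takes $n$ spectral norm computations.

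In the null model, $\col(G_1)$ is a uniform subspace of dimension $r+1$. By Lemma \ref{lem:gauss}(a), the test accepts with probability $o(1)$, whatever the solver returns.

\paragraph{Part (a): the planted instance is valid.} Write $v=(a_1,b_1)$, so that $a_1=G_1u\in\col(G_1)$. We have
\[
G_1G_2^T=(\Lambda_1J)(\Lambda_2K)^T+a_1b_1^T
\]
with $J,K$ independent $n\times r$ Gaussian matrices. Since $\Lambda_1^2=(1-\xi^2)(I-Q_1)+\xi^2I$, we may represent
\[
\Lambda_1J=J_0+\xi J_1,\qquad J_0=\sqrt{1-\xi^2}\,(I-Q_1)J_2 ,
\]
with $J_1,J_2$ independent Gaussian matrices. Represent $\Lambda_2K=K_0+\xi K_1$ in the same way. Then $M=L^*+S^*+N$, where
\[
L^*=J_0K_0^T,\qquad S^*=\sum_{i=1}^ka_ib_i^T,\qquad N=\xi J_0K_1^T+\xi J_1K_0^T+\xi^2J_1K_1^T .
\]
The law of $(J_0,Q_1)$ is rotation invariant, so given $J_0$ the range of $Q_1$ is uniform in $\col(J_0)^\perp$. The same holds independently for $(K_0,Q_2)$, and the remaining variables are independent of both pairs. The features are therefore generic.

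By Lemma \ref{lem:gauss}(b), \eqref{eq:params} and Chernoff's inequality, the following hold with probability $1-o(1)$:
\begin{itemize}
\item $L^*$ satisfies the assumptions of Section 4 with \eqref{eq:typical};
\item $J_0,J_1,K_0,K_1$ have spectral norm at most $2\sqrt n$, so $\|N\|_F\le\nu$;
\item every $a_i$ and every $b_i$ has at most $2\rho n$ non-zero entries;
\item every index lies in at most $2\rho k$ of the sets $\supp(a_i)$, and in at most $2\rho k$ of the sets $\supp(b_i)$;
\item every position lies in at most $\log n$ of the blocks $\Omega_i=\supp(a_i)\times\supp(b_i)$.
\end{itemize}
For the last item, the count is binomial with mean at most $1$, so it reaches an integer $x$ with probability at most $1/x!$. The third and fourth items show that $S^*$ has at most $4\rho^2kn\le\alpha n$ non-zero entries in each row and column.

Put $W=L^*+N-\hat L$, so that $E=a_1b_1^T+W$. Let $\mathcal E$ be the event that the five items hold and $\|W\|_F\le2\ell\nu$. By the guarantee of the solver, $\mathcal E$ has probability at least $2/3-o(1)$.

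\paragraph{Part (a): the planted instance is accepted.} The solver does not know which of the $k$ blocks came from $G$, so its error cannot concentrate on that block. To use this, define
\[
\psi_i=\frac{8\rho}{\beta_0}\sum_{j\in\supp(b_i)}\|We_j\|^2+2\|\Pi_{\Omega_i}W\|_F^2 .
\]
On $\mathcal E$, for large $n$,
\[
\sum_{i=1}^k\psi_i\le\Big(\frac{16\rho^2k}{\beta_0}+2\log n\Big)\|W\|_F^2\le12\,\ell^2\nu^2\log n .
\]
Permuting the pairs $(a_i,b_i)$ preserves the joint law and leaves $M$, $W$ and $\mathcal E$ unchanged. Hence, by \eqref{eq:params},
\[
\E[\psi_1\mathbf 1_{\mathcal E}]\le\frac{12\,\ell^2\nu^2\log n}{k}=O\Big(\frac{n^2\log n}{\ell}\Big)=o(n^2).
\]
By Chebyshev's inequality, $\|a_1\|^2$ and $\|b_1\|^2$ are at least $n/2$ with probability $1-o(1)$. So, with probability at least $2/3-o(1)$, the event $\mathcal E$ holds together with
\begin{equation}\label{eq:psi}
\psi_1<\tfrac34\|a_1\|^2\|b_1\|^2 .
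\end{equation}

Suppose that the test nevertheless rejects. Fix $j\in\supp(b_1)$ and let $T=\supp(a_1)\setminus\cI_j$. Rejection implies $\|(a_1)_T\|^2\ge\frac34\|a_1\|^2$. The set $\cI_j$ contains at least $\beta_0n/2$ indices outside $\supp(a_1)$, and there $Ee_j$ agrees with $We_j$. Every entry of $Ee_j$ outside $\cI_j$ therefore has square at most $2\|We_j\|^2/(\beta_0n)$. Since $|T|\le2\rho n$,
\[
\tfrac34(b_1)_j^2\|a_1\|^2\le2\|(Ee_j)_T\|^2+2\|(We_j)_T\|^2\le\frac{8\rho}{\beta_0}\|We_j\|^2+2\|(We_j)_T\|^2 .
\]
Summing over $j\in\supp(b_1)$ contradicts \eqref{eq:psi}. This proves (a).

\paragraph{Part (b).} With probability $1-o(1)$, every diagonal entry of $Q_1$ and $Q_2$ is at most $C(m+\log n)/n\le\xi^2$. Fix such $Q_1,Q_2$. Then all entries of the positive definite matrix $\Lambda^{-2}$ are at most $2$ in magnitude, and
\begin{equation}\label{eq:Lam}
\|\Lambda^{-2}\|_F^2\le2n+2m\xi^{-4}\le4n .
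\end{equation}
Let $\tilde G=\Lambda^{-1}G$. This change of variables preserves degrees and makes the null model a Gaussian matrix. Let $\mathrm{He}_\pi$ be the multivariate Hermite polynomials, indexed by multi-indices $\pi$, with $\E_{\rm null}\mathrm{He}_\pi(\tilde G)^2=\pi!$. Expanding $f$ in this basis and applying Cauchy--Schwarz, it suffices to bound the square root of
\[
\mathcal A^2=\sum_{1\le|\pi|\le g}\frac{(\E_{\rm planted}\mathrm{He}_\pi(\tilde G))^2}{\pi!}.
\]
The generating function of these expectations, in a matrix variable $\Theta$, is
\[
\sum_\pi\E_{\rm planted}[\mathrm{He}_\pi(\tilde G)]\frac{\Theta^\pi}{\pi!}=\E_{\rm planted}\,e^{\langle\Theta,\tilde G\rangle-\|\Theta\|_F^2/2}=\E_u\,\phi(\Theta u),
\]
where $\phi(w)=\E_v\exp(\langle w,\Lambda^{-1}v\rangle-\|w\|^2/2)$. Write $\phi(w)=\sum_t\langle T_t,w^{\otimes t}\rangle$ with symmetric tensors $T_t$. The degree-$t$ part of the generating function then has symmetric tensor $T_t\otimes\E u^{\otimes t}$. A homogeneous polynomial $\sum_\pi y_\pi\Theta^\pi$ of degree $t$ with symmetric tensor $T$ satisfies $\sum_\pi\pi!\,y_\pi^2=t!\,\|T\|_F^2$. Consequently, with $u'$ an independent copy of $u$,
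\[
\mathcal A^2=\sum_{t=1}^g t!\ \E\langle u,u'\rangle^t\ \|T_t\|_F^2\le\sum_{t=1}^gx^{2t}\|T_t\|_F^2,\qquad x^2=\frac{g^{3/2}}{\sqrt r}.
\]
Here we used $t!\le g^t$ and $0\le\E\langle u,u'\rangle^t\le(t/r)^{t/2}$.

For a formal power series $\varphi$ with symmetric coefficient tensors $T_t$, put $[\varphi]=\sum_tx^t\|T_t\|_F$. This norm is submultiplicative, since symmetrizing a tensor does not increase its Frobenius norm. Hence
\begin{equation}\label{eq:exp}
\mathcal A\le[\phi-1]\le e^{[\log\phi]}-1 .
\end{equation}
By independence of the entries of $v$,
\[
\log\phi(w)=\sum_{i=1}^{2n}\Psi\big(\langle\Lambda^{-1}e_i,w\rangle^2/\rho\big)-\frac{\|w\|^2}2,\qquad\Psi(y)=\log\big(1+\rho(e^{y/2}-1)\big).
\]
For complex $|y|\le1$ we have $|e^{y/2}-1|\le0.65$. Since $\rho\le1/2$, this gives $|\Psi(y)|\le\rho$. By Cauchy's estimate, all Taylor coefficients $\Psi_j$ of $\Psi$ satisfy $|\Psi_j|\le\rho$. Also $\Psi_0=0$ and $\Psi_1=\rho/2$.

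The quadratic part of $\log\phi$ thus has tensor $(\Lambda^{-2}-I)/2$, whose norm is at most $\sqrt m/\xi^2$. For $j\ge2$, the part of degree $2j$ has tensor $\Psi_j\rho^{-j}\sum_i(\Lambda^{-1}e_i)^{\otimes2j}$. By \eqref{eq:Lam},
\[
\Big\|\sum_i(\Lambda^{-1}e_i)^{\otimes2j}\Big\|_F^2=\sum_{i,i'}\big((\Lambda^{-2})_{ii'}\big)^{2j}\le2^{2j-2}\cdot4n=4^jn .
\]
Since $2x^2/\rho\le2g^{3/2}/\ell\le1/2$, we conclude that
\[
[\log\phi]\le\frac{x^2\sqrt m}{\xi^2}+\rho\sqrt n\sum_{j\ge2}\Big(\frac{2x^2}\rho\Big)^j\le\frac{g^{3/2}}\ell+\frac{8g^3}\ell\le\frac{9g^3}\ell\le\frac13 .
\]
Now \eqref{eq:exp} gives $\mathcal A\le18g^3/\ell$.

\paragraph{Part (c).} Let $O\in\R^{qn\times n}$ be the isometry that repeats each coordinate $q$ times and divides by $\sqrt q$. The map $A\mapsto OAO^T$ preserves the non-zero singular values, the Frobenius norm, the corrupted fraction and condition (i).

It also preserves (ii). If $|\cI|\le\lceil\beta_0qn\rceil$, then $(OU)_\cI^T(OU)_\cI=U^T\mathrm{diag}(w)U$ for some $w\in[0,1]^n$ with $\sum_iw_i\le\lceil\beta_0n\rceil$. Such a vector is a convex combination of indicators of sets of size at most $\lceil\beta_0n\rceil$. The same argument applies to $V$.

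To transfer the features, form $H$ from $X$ by \eqref{eq:checks}, and let $Z'$ be an independent $m\times qn$ Gaussian matrix. The rows of $HO^T+Z'(I-OO^T)$ are independent $N(0,I-OUU^TO^T)$ vectors, so the kernel of this matrix is a generic feature space for $OU$. Treat $Y$ likewise. Run the larger solver on $OMO^T$ and return $O^T\hat LO$. This last step does not increase the error. \qed

\subsection{Proof of Theorem \ref{thm:convex}}
Write $S^*=s\,ab^T$, where $a,b$ are unit vectors with $s$ entries equal to $1/\sqrt s$. Let $a'=(I-XX^T)a$ and $b'=(I-YY^T)b$. Both have expected squared norm at most $m/(n-r)\le2m/n$. By Markov's inequality, with probability at least $1-400m/s$, both squared norms are at most $s/(100n)$. In that case $\|a'\|_1,\|b'\|_1\le\sqrt s/10$.

The matrix $\Delta_0=(a-a')(b-b')^T$ then satisfies
\[
\|\Delta_0\|_*\le1,\qquad\|\Delta_0-ab^T\|_1\le\frac s{10}+\frac s{10}+\frac s{100}\le\frac s4 .
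\]
Let $\Delta=\Delta_0-\frac2rUV^T$. The matrix $L^*+t\Delta$ has the form $XWY^T$, with $\|W\|_*=\|L^*+t\Delta\|_*$. We have $\|ab^T\|_1=s$ and $\|UV^T\|_1\le n\sqrt r$. For small $t>0$ it follows that
\begin{align*}
\|L^*+t\Delta\|_*&\le\|L^*\|_*-2t+t<\|L^*\|_*,\\
\|S^*-t\Delta\|_1&\le\|S^*\|_1-ts+\frac{ts}4+\frac{2tn}{\sqrt r}<\|S^*\|_1 .
\end{align*}
This feasible point strictly decreases both terms of \eqref{eq:pcpf}. \qed

\end{document}
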